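\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rmk}{\begin{remark}\em}{\end{remark}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Non-symmetric uncoded caching schemes and\\ a square-root law for one-shot delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an uncoded caching scheme, $N$ files are cut into $F$ subfiles each, $K$ users store some of the subfiles, and a server meets the users' requests by broadcasting linear combinations of subfiles. Most work on low subpacketization concerns symmetric schemes, in which a user stores the same positions of every file. When each user stores a fixed fraction of the library and $F\le K\le N$, the best rate of such schemes is $K^{o(1)}K/F$. We ask how much is lost by requiring symmetry.

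We show that, for a fixed cache fraction and $F\le K\le N\le \exp(K^{o(1)})$, giving up symmetry reduces the rate to its square root. Firstly, we construct schemes of worst-case rate $K^{o(1)}\sqrt{K/F}$. Their delivery is one-shot: each missing subfile is decoded from a single transmission. In particular, rate $K^{1/2+o(1)}$ is possible without cutting the files at all. Secondly, we prove that this rate is optimal up to the factor $K^{o(1)}$ among one-shot schemes, and that for these schemes the factor cannot be replaced by a constant. When $F=K^{o(1)}$, the rate is optimal up to $K^{o(1)}$ among all linear deliveries over all fields.
\end{abstract}

\section{Introduction}
Caching moves part of the traffic of a network from busy hours to quiet ones. Maddah-Ali and Niesen \cite{ali} showed that its benefit grows with the number of users if the server encodes across their requests. In their model, a server holding $N$ files broadcasts to $K$ users, each of whom has room for $M$ files. We consider \emph{uncoded} schemes, which work in two phases.
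\begin{enumerate}
\item \emph{Placement.} Every file is cut into $F$ subfiles, and every user stores $MF$ of the $NF$ subfiles. The number $F$ is the \textbf{subpacketization level}.
\item \emph{Delivery.} Every user names a file. The server sends at most $RF$ linear combinations of subfiles, from which all users recover their files. The number $R$ is the \textbf{rate}.
\end{enumerate}
Throughout, $\mu=M/N$ denotes the user's cache rate and $\sigma=1-\mu$.

\subsection{Symmetric schemes and two questions}
For $N\ge K$ and $\mu K$ an integer, the least rate of an uncoded scheme is
$$R^*=\frac{\sigma K}{1+\mu K},$$
see \cite{ali,yu}. It is attained with $F=\binom{K}{\mu K}$, which is exponential in $K$ for fixed $\mu\in(0,1)$. The search for schemes with smaller $F$ has concentrated on placements that treat all files alike: a user who stores the $j$-th subfile of one file stores the $j$-th subfile of every file. This holds for all schemes that come from placement delivery arrays \cite{yan,shang,std}, and it is assumed in the recent lower bounds of Cheng, Huang, Wu and Wang \cite{cheng}.

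Do Duc, Shao and Xing \cite{dsx} call such a scheme \emph{symmetric} if, in addition, all subfiles are stored equally often. For $N\ge K$, they proved that a symmetric scheme of rate $R^*$ exists exactly when $\binom{K}{\mu K}$ divides $F$, and they pointed out that non-symmetric schemes were unexplored.

\medskip

Their concern was the rate $R^*$. We look at the other end of the trade-off, where $F$ is smaller than $K$. There, symmetry is an obstruction by itself. For $N\ge K$ it forces
\begin{equation}\label{symbound}
R\ge \sigma K/F,
\end{equation}
see Lemma \ref{observation}. So the \emph{coding gain} $\sigma K/R$ of a symmetric scheme never exceeds $F$. This suggests two questions, which we have not seen in the literature.

\begin{question}\label{q1}
Does \eqref{symbound} reflect the cost of small subpacketization, or only the cost of symmetry? For instance, can a scheme with $F=1$ have a coding gain that is a positive power of $K$?
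\end{question}

\begin{question}\label{q2}
If symmetry is dropped, what is the least rate for a given $F\le K$?
\end{question}

\subsection{Best known results and our results}
Fix $\mu\in(0,1)$. Shanmugam, Tulino and Dimakis \cite{std} obtained $R=K^{o(1)}$ with $F=K$ from the nearly complete Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{ams}. Serving the users in groups, as in \cite{sha}, then gives $R=K^{o(1)}K/F$ for $F\le K$. As far as we know, this is the best known exponent for uncoded schemes with $N\ge K$. In the other direction, Shangguan, Zhang and Ge \cite{shang} proved that placement delivery arrays cannot have bounded rate with $F=O(K)$.

Placements that vary from file to file do occur in decentralized caching, where users fill their caches independently at random \cite{sha}. Saberali, Lampe and Blake \cite{sab} studied the case $F=1$ under random demands. Their delivery covers a side-information graph by cliques. That graph behaves like a random graph, whose cliques have only logarithmic size.

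\medskip

Call a scheme \emph{one-shot} if each user recovers each missing subfile from its cache and a single transmission. All schemes from placement delivery arrays are one-shot. Our first result bounds the rate without any symmetry assumption.

\begin{thm}\label{lower}
Consider an uncoded caching scheme with parameters $K,M,N,F,R$ over any field, where $K\ge2$ and $M<N$.
\begin{itemize}
\item[(i)] If the scheme is one-shot, then
$$R\ge\frac{\sigma K}{1+2K/N+4\mu\sqrt{KF}}.$$
\item[(ii)] For all $\sigma_0,\Lambda>0$ there is $K_0$ such that, if the scheme is one-shot, $\sigma\ge\sigma_0$ and $N\ge K\ge K_0$, then $R\ge \Lambda\sqrt{K/F}$.
\item[(iii)] For every linear delivery, one-shot or not,
$$R\ge\sigma\min\left\{\frac N2,\ \frac1F\sqrt{\frac{K}{30\log K}}\right\}.$$
\end{itemize}
\end{thm}

\noindent With $F=O(K)$, part (ii) extends the theorem of \cite{shang} to placements that depend on the file. Our second and main result is that the order $\sqrt{K/F}$ can nearly be reached.

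\begin{thm}\label{upper}
For every $\epsilon>0$ there are $\delta>0$ and $K_0$ with the following property. If
$$K\ge K_0,\qquad 1\le F\le K,\qquad N\le 2^{K^\delta},\qquad M/N\ge K^{-\delta},$$
then over every field there is a one-shot uncoded caching scheme with $K$ users, $N$ files, cache size $M$, subpacketization level $F$ and rate
$$R\le K^{\epsilon}\sqrt{K/F}.$$
\end{thm}

\noindent The rate is a worst-case rate: one fixed placement serves all $N^K$ demands. Some upper bound on $N$ is necessary, see Remark \ref{hugeN}. As in \cite{std}, the constant $K_0$ is very large, so the result is asymptotic rather than practical. The two theorems, together with the symmetric bounds in Lemma \ref{observation} and the appendix, give the following.

\begin{cor}\label{law}
Fix $\mu\in(0,1)$ and let $K\to\infty$ with $1\le F\le K\le N\le\exp(K^{o(1)})$ and $M=\mu N$.
\begin{itemize}
\item[(i)] The least rate of a symmetric scheme is $K^{o(1)}K/F$, provided $\mu K$ and $\mu F$ are integers. This holds with or without the one-shot requirement.
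\item[(ii)] The least rate of a one-shot uncoded scheme is $K^{o(1)}\sqrt{K/F}$.
\item[(iii)] If $F=K^{o(1)}$, the least rate of an uncoded scheme with linear delivery is $K^{1/2+o(1)}$.
\end{itemize}
\end{cor}

\noindent For example, let $N=K$, $\mu=1/2$ and $F=2$. Every symmetric scheme has rate at least $K/4$, while the optimal rate is $K^{1/2+o(1)}$. This answers Question \ref{q1}. In the range of the corollary, it also determines the exponent in Question \ref{q2} for one-shot delivery. For general linear delivery, we determine the exponent only when $F=K^{o(1)}$ or $F=K^{1-o(1)}$. We make no claim about coded placement or nonlinear delivery.

\medskip

The construction uses an array from \cite{ams} of side about $\sqrt{KF}$. Its rows are shared by many users, and its columns are labels attached to individual subfiles rather than positions within a file. Each subfile has a short list of labels, so that the subfiles requested in one row can always be sent to different columns. Such lists are known from shared-memory simulation \cite{uw} and from batch codes \cite{ikos}. Neither the array nor the lists are new. Our contribution is their combination in Lemma \ref{transform}, and the lower bounds.

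\subsection{Organization}
Section \ref{preli} contains the definitions and two results that we quote. Theorem \ref{lower} is proved in Section \ref{sec_lower} and Theorem \ref{upper} in Section \ref{sec_upper}. Section \ref{sec_concl} lists open questions. The appendix gives the symmetric scheme needed for Corollary \ref{law}(i).

\section{Preliminaries}\label{preli}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. We use the model of \cite{dsx}.

\begin{defi}
An \textbf{uncoded caching scheme} with parameters $K,M,N,F,R$ over a field $\mathbb F$ consists of the following.
\begin{itemize}
\item[(i)] Files $W_i=\{W_{i,1},\dots,W_{i,F}\}$, $i\in[N]$. The subfiles take arbitrary values in a nonzero vector space over $\mathbb F$.
\item[(ii)] For each user $a\in[K]$, a set $Z_a$ of $MF$ subfiles. The user \textbf{caches} the subfiles in $Z_a$ and \textbf{misses} the others.
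\item[(iii)] For each demand $d\in[N]^K$, a list of $\mathbb F$-linear combinations of subfiles, called transmissions, such that each user $a$ can recover $W_{d_a}$ from its cache and the transmissions. The demand and the coefficients are known to the users. The longest list has length $RF$.
\end{itemize}
\end{defi}

\begin{defi}
A scheme is \textbf{symmetric} if the condition $W_{i,j}\in Z_a$ does not depend on $i$, and all subfiles are cached by the same number of users. It is \textbf{one-shot} if, for every demand $d$, user $a$ and subfile $w\in W_{d_a}\setminus Z_a$, there is a transmission in which $w$ is the only subfile outside $Z_a$ with a nonzero coefficient.
\end{defi}

Let $t_w$ be the number of users who cache the subfile $w$. By double counting, the mean of $t_w$ over all subfiles is $\mu K$. The next lemma is a special case of the standard argument in \cite{yu,dsx}.

\begin{lem}\label{observation}
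If $s$ users all miss the subfiles $w_1,\dots,w_s$, and these belong to different files, then $RF\ge s$. In particular, a symmetric scheme has $RF\ge\min\{N,\sigma K\}$.
\end{lem}

\begin{proof}
Let the $s$ users request the $s$ files, one each, and set all subfiles other than $w_1,\dots,w_s$ to zero. The caches of these users hold only zeros, so the transmissions determine $w_1,\dots,w_s$. Hence there are at least $s$ transmissions. In a symmetric scheme, the subfiles $W_{1,1},\dots,W_{N,1}$ are all missed by the same $\sigma K$ users.
\end{proof}

We quote two results. In a bipartite graph with sides $X$ and $Y$, let $\rho(A,B)$ be the edge density between $A\subseteq X$ and $B\subseteq Y$. The pair $(A,B)$ is \emph{$\gamma$-regular} if $|\rho(A',B')-\rho(A,B)|\le\gamma$ for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\gamma|A|$ and $|B'|\ge\gamma|B|$.

\begin{lem}[Szemer\'edi's regularity lemma, see \cite{tao}]\label{regularity}
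For every $\gamma>0$ there is $m_0$ such that the following holds for all bipartite graphs with $|X|,|Y|\ge m_0$. Each of $X$ and $Y$ can be partitioned into at most $m_0$ nonempty parts so that the sum of $|A||B|$, over all pairs of parts $(A,B)$ that are not $\gamma$-regular, is at most $\gamma|X||Y|$.
\end{lem}

\begin{lem}[R\'onyai, Babai and Ganapathy \cite{rbg}]\label{patterns}
Let $f_1,\dots,f_m$ be polynomials in $v$ variables over a field, whose degrees sum to at most $D$. As the point $x$ varies, the set $\{i:f_i(x)=0\}$ takes at most $\binom{D+v}{v}\le(D+1)^v$ values.
\end{lem}

\section{Rates of schemes without symmetry}\label{sec_lower}
In this section, we prove the three parts of Theorem \ref{lower} in turn. The first two rest on a lemma that limits how many users can share one transmission under a random demand.

\medskip

Let $\Omega$ be the bipartite graph whose edges are the pairs $(a,w)$ such that user $a$ misses subfile $w$. It has $\sigma KNF$ edges. An \emph{induced matching} is a set of edges $E=\{(b_1,w_1),\dots,(b_k,w_k)\}$ in which $b_i$ caches $w_j$ whenever $i\ne j$. Its users are distinct, and so are its subfiles.

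Given a demand $d$, an edge $(a,w)$ is \emph{requested} if $w\in W_{d_a}$, and a set of edges is requested if all its members are. The \emph{audience} $\alpha(E)$ is the number of users who miss exactly one subfile of $E$ and request the file containing it.

In a one-shot scheme, assign to each requested edge $(a,w)$ a transmission in which $w$ is the only subfile missed by $a$. Let $G$ be any set of edges assigned to the same transmission. A user occurring in $G$ misses exactly one of the subfiles occurring in $G$, and so occurs only once. Keeping one edge of $G$ for each subfile therefore gives a requested induced matching $E\subseteq G$ with
\begin{equation}\label{audience}
|G|\le\alpha(E).
\end{equation}
We may choose $E$ to contain any prescribed edge of $G$.

\begin{lem}\label{moment}
Let $E_0$ be empty or consist of one edge. Let $\mathcal M$ be a family of induced matchings containing $E_0$, with $E_0\in\mathcal M$. Suppose that, for every $k\ge0$, at most $c\,x^k/(k!)^2$ members of $\mathcal M$ have size $|E_0|+k$. Choose $d$ uniformly among the demands for which $E_0$ is requested, and let $\omega$ be the largest audience of a requested member of $\mathcal M$. Then
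$$\E\,\omega\le|E_0|+\log c+2K/N+4\sqrt{x/N}.$$
\end{lem}

\begin{proof}
A member $E$ of size $|E_0|+k$ is requested with probability $N^{-k}$. Each user outside $E$ counts towards $\alpha(E)$ with probability at most $1/N$, independently of all other users. Bounding a maximum by a sum, we get
$$\E\,e^{\omega-|E_0|}\le\sum_{k\ge0}\frac{c\,x^k}{(k!)^2}\cdot\frac{e^k}{N^k}\left(1+\frac{e-1}{N}\right)^{K}\le c\,e^{2K/N}\exp\left(2\sqrt{ex/N}\right).$$
The last step uses $\sum_k y^{2k}/(k!)^2\le e^{2y}$ for $y\ge0$. The lemma follows from Jensen's inequality and $2\sqrt e<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Fix an edge $(a,w)$. We count the induced matchings made of $(a,w)$ and $k\ge1$ further edges, by a device familiar from the study of inducibility \cite{pg}. The further users $b_1,\dots,b_k$ all cache $w$, so there are at most $\binom{t_w}{k}$ choices for this set of users. Fix one. The subfile matched with $b_i$ lies in the set $P_i$ of subfiles in $Z_a$ that are missed by $b_i$ and by no other $b_j$. The sets $P_i$ are disjoint subsets of $Z_a$, so $\prod_i|P_i|\le(MF/k)^k$. The number of matchings is thus at most
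$$\binom{t_w}{k}\left(\frac{MF}{k}\right)^k\le\frac{(t_wMF)^k}{(k!)^2}.$$

Now let $d$ be uniform in $[N]^K$. When $(a,w)$ is requested, let $g(a,w)$ be the number of edges assigned to its transmission. By \eqref{audience} and Lemma \ref{moment}, with $E_0=\{(a,w)\}$, $c=1$ and $x=t_wMF$,
$$\E\big[g(a,w)\mid (a,w)\text{ is requested}\big]\le1+2K/N+4\sqrt{t_w\mu F}.$$
For every demand, the sum of $1/g(a,w)$ over the requested edges is the number of transmissions in use, which is at most $RF$. Each edge is requested with probability $1/N$. Taking expectations and using the convexity of $1/g$, we obtain
$$RF\ge\frac1N\sum_w f(t_w),\qquad\text{where}\quad f(y)=\frac{K-y}{1+2K/N+4\sqrt{y\mu F}}.$$
On $[0,K]$, the function $f$ is a product of two nonnegative, nonincreasing convex functions, so it is convex. The $NF$ numbers $t_w$ have mean $\mu K$. Hence $R\ge f(\mu K)$, as required.
\end{proof}

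For part (ii), we discard a few edges and improve the count of matchings by exposing their users one at a time, in the manner of Kleitman and Winston \cite{kw}.

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
We may assume $\sigma_0\le1$. Choose $0<\gamma\le\sigma_0/6$ such that $\sigma_0/(40\sqrt\gamma)\ge\Lambda$. Put $L=NF$. For $K$ large, Lemma \ref{regularity} applies to $\Omega$ and gives parts $A$ of users and parts $B$ of subfiles. Call $(A,B)$ \emph{dense} if it is $\gamma$-regular and $\rho(A,B)\ge2\gamma$. Call an edge \emph{good} if it lies in a dense pair. At most $3\gamma KL$ edges are not good, so at least $\sigma_0KL/2$ edges are good. Put $k_0=m_0/\gamma^2$.

\medskip

\textbf{Claim.} At most $\gamma^{-k_0}(6\gamma KL)^k/(k!)^2$ induced matchings consist of $k$ good edges.

\textit{Proof of Claim.} Let $k\ge1$. We count ordered matchings $(b_1,w_1),\dots,(b_k,w_k)$, choosing the users first. For a part $B$, let $B_i$ be the set of subfiles in $B$ cached by all of $b_1,\dots,b_{i-1}$. These sets decrease with $i$. Call $B$ \emph{alive} at step $i$ if $|B_i|\ge\gamma|B|$. Step $i$ has one of three types.
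\begin{enumerate}
\item User $b_i$ misses at least $\gamma|B_i|$ subfiles of $B_i$, for some $B$ that is alive.
\item The step is not of type 1, and the part containing $b_i$ forms a dense pair with some $B$ that is alive.
\item The step is of neither type.
\end{enumerate}
A step of type 1 removes at least $\gamma^2|B|$ subfiles from some $B_i$. So there are at most $k_0$ such steps.

Given $b_1,\dots,b_{i-1}$, at most $\gamma K$ choices of $b_i$ give a step of type 2. Indeed, let $(A,B)$ be dense with $B$ alive. By regularity, fewer than $\gamma|A|$ users of $A$ miss fewer than $\gamma|B_i|$ subfiles of $B_i$, and every other user of $A$ gives a step of type 1. Consequently, a prescribed sequence of types, with $k_j$ steps of type $j$, arises from at most $\gamma^{k_2}K^k$ sequences of users.

Fix the users. Let $P_i$ be the set of subfiles $w$ such that $(b_i,w)$ is a good edge and all other $b_j$ cache $w$. These sets are disjoint, and $w_i\in P_i$. For each part $B$ that ceases to be alive, take the first set $B_i$ with $|B_i|<\gamma|B|$, and let $D$ be the union of these sets. Then $|D|\le\gamma L$.

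If step $i$ has type 3, then every $w\in P_i$ lies in $B_i$ for a part $B$ that is not alive. Hence $P_i\subseteq D$. Put $y_i=|P_i|/\gamma$ for steps of type 3 and $y_i=|P_i|$ for the others. Then $\sum_iy_i\le2L$, and so
$$\prod_i|P_i|=\gamma^{k_3}\prod_iy_i\le\gamma^{k_3}(2L/k)^k.$$
There are at most $3^k$ sequences of types, and those that occur have $k_2+k_3\ge k-k_0$. Thus there are at most $\gamma^{-k_0}(6\gamma KL/k)^k$ ordered matchings. Dividing by $k!$ and using $k^k\ge k!$ proves the claim.

\medskip

Apply Lemma \ref{moment} with $E_0=\emptyset$ to the family of induced matchings of good edges. Since $K\le N$ and $4\sqrt6<10$, for $K$ large in terms of $\gamma$ we get
$$\E\,\omega\le k_0\log(1/\gamma)+2+10\sqrt{\gamma KF}\le20\sqrt{\gamma KF}.$$
By \eqref{audience}, at most $\omega$ good edges are assigned to any one transmission. The expected number of requested good edges is at least $\sigma_0KF/2$. Therefore $RF\cdot20\sqrt{\gamma KF}\ge\sigma_0KF/2$, which gives $R\ge\Lambda\sqrt{K/F}$.
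\end{proof}

For part (iii), we restrict the demands to a small set of files and show that there are too few essentially different delivery matrices to serve them all. Zero patterns were used in a similar way for index coding on random graphs in \cite{abg}.

\begin{proof}[Proof of Theorem \ref{lower}(iii)]
Put $S=RF$. We may assume $R<\sigma N/2$ and $S<\sigma\sqrt K$, since otherwise the bound holds. Each user misses at least $\sigma F$ subfiles of some file, so $R\ge\sigma$. Hence $n=\lceil2R/\sigma\rceil$ satisfies
$$n\le N\qquad\text{and}\qquad n\le3R/\sigma<3\sqrt K.$$
For an $n$-subset $I$ of $[N]$, let $H_a$ be the set of subfiles of the files $W_i$, $i\in I$, that user $a$ misses. By averaging, we can fix $I$ such that $\sum_a|H_a|\ge\sigma KnF$.

Let $T$ be an $S\times nF$ matrix over $\mathbb F$ whose columns are indexed by the subfiles of these $n$ files. Let $J_a(T)$ be the set of $i\in I$ such that every vector in $\ker T$ supported on $H_a$ vanishes on $W_i$. Call $(J_1(T),\dots,J_K(T))$ the \emph{profile} of $T$. We bound the number of profiles from both sides.

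\medskip

\textbf{Claim 1.} There are at least $e^{\sigma K/2}$ profiles.

Take a demand $d\in I^K$ and set all files outside $I$ to zero. The transmissions are then given by such a matrix $T$, after adding zero rows if necessary. We have $d_a\in J_a(T)$ for all $a$. Otherwise user $a$ could not distinguish the zero library from one in which $W_{d_a}$ is nonzero. So the sets $J_1(T)\times\dots\times J_K(T)$ cover $I^K$.

For any $T$, the columns indexed by $H_a\cap\bigcup_{i\in J_a(T)}W_i$ are linearly independent. Hence $|H_a|\le S+(n-|J_a(T)|)F$, and
$$\frac1K\sum_a|J_a(T)|\le n+R-\sigma n\le(1-\sigma/2)n.$$
It follows that $\prod_a|J_a(T)|\le e^{-\sigma K/2}n^K$, which proves Claim 1.

\medskip

\textbf{Claim 2.} There are at most $K^{5SnF}$ profiles.

Write $T[H]$ for the submatrix with column set $H$. We have $i\in J_a(T)$ exactly when $T[H_a]$ and $T[H_a\setminus W_i]$ have kernels of equal dimension. So the profile is determined by the ranks of $K(n+1)$ submatrices $T[H]$.

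For each of these and each $1\le r\le\min\{S,|H|\}$, form the linear combination of all $r\times r$ minors of $T[H]$, with new indeterminates as coefficients. This is a polynomial of degree at most $S$ in the $SnF$ entries of $T$, over the field of rational functions in the new indeterminates. At a matrix with entries in $\mathbb F$, it vanishes exactly when $T[H]$ has rank less than $r$. The degrees of these polynomials sum to at most $K(n+1)S^2\le4K^{5/2}\le K^5-1$. Claim 2 now follows from Lemma \ref{patterns}.

\medskip

Since $SnF\le3S^2/\sigma$, the two claims give $\sigma K/2\le15S^2(\log K)/\sigma$. Therefore $S\ge\sigma\sqrt{K/(30\log K)}$.
\end{proof}

\begin{rmk}
Over a field with $q$ elements there are only $q^{SnF}$ matrices $T$. In that case, $30\log K$ in Theorem \ref{lower}(iii) can be replaced by $6\log q$.
\end{rmk}

\section{A non-symmetric scheme}\label{sec_upper}
In this section, we prove Theorem \ref{upper}. We use the following relaxed form of the placement delivery arrays of \cite{yan}.

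\begin{defi}\label{array}
A \textbf{$(Q,\eta,S)$-array} is a $Q\times Q$ array in which each cell holds a star or one of $S$ colours, such that
\begin{itemize}
\item[(i)] at most $\eta Q^2$ cells hold stars, and
\item[(ii)] if two distinct cells $(u,v)$ and $(u',v')$ have the same colour, then $(u,v')$ and $(u',v)$ hold stars.
\end{itemize}
\end{defi}

The proof is divided into two lemmas. The first is the construction of Alon, Moitra and Sudakov \cite{ams}, in a bipartite form for which we include a short proof. The second turns any array into a non-symmetric scheme with far more users than the array has rows.

\begin{lem}\label{amslemma}
Let $C\ge2$ and $n\ge1$ be integers, and put $Q=C^n$. There is a $(Q,\eta,S)$-array with $\eta=2e^{-2n/C^4}$ and $S=18^nQ$.
\end{lem}

\begin{proof}
Index the rows and columns by $[C]^n$. Let $\nu$ be the mean of $\|u-v\|^2$ over all cells, where $\|\cdot\|$ is the Euclidean norm. Put a star in $(u,v)$ if $\big|\|u-v\|^2-\nu\big|>n$. For a random cell, $\|u-v\|^2$ is a sum of $n$ independent variables in $[0,C^2]$. So Hoeffding's inequality gives property (i).

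Say that two distinct cells $(u,v)$ and $(u',v')$ without stars \emph{conflict} if $u+v=u'+v'$ and $\|u-u'\|^2\le2n$. The number of $z\in\mathbb Z^n$ with $\|z\|^2\le2n$ is at most
$$\sum_{z\in\mathbb Z^n}2^{2n-\|z\|^2}=\Big(4\sum_{j\in\mathbb Z}2^{-j^2}\Big)^n\le9^n.$$
Thus each cell conflicts with fewer than $9^n$ others. We can greedily give each cell without a star a number in $[9^n]$, so that conflicting cells get different numbers. The colour of $(u,v)$ consists of this number and the vector $u+v$. There are at most $9^n(2C)^n=18^nQ$ colours.

If two distinct cells $(u,v)$ and $(u',v')$ have the same colour, then $u-v'=u'-v$ and $\|u-u'\|^2>2n$. The vectors $u-v'$ and $u-u'$ have sum $u-v$ and difference $u'-v'$. By the parallelogram law,
$$\|u'-v\|^2=\|u-v'\|^2=\frac{\|u-v\|^2+\|u'-v'\|^2}{2}-\|u-u'\|^2<\nu-n.$$
This proves property (ii).
\end{proof}

\begin{lem}\label{transform}
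Suppose that a $(Q,\eta,S)$-array exists, where $\eta>0$. Let $K,N,F$ and $M\le N$ be positive integers, and put $m=\lceil\log_2(4NFQ)\rceil$. If
\begin{equation}\label{conditions}
\lceil2K/Q\rceil\,F\le Q/2\qquad\text{and}\qquad4m\eta\le M/N,
\end{equation}
then over every field there is a one-shot uncoded caching scheme with parameters $K,M,N,F$ and rate $R\le S/F$.
\end{lem}

\begin{proof}
Give each of the $NF$ subfiles a list of $m$ columns, all chosen independently and uniformly at random. For a row $u$, let $Z(u)$ be the set of subfiles whose list contains a column $v$ such that $(u,v)$ holds a star.

\medskip

\textbf{Claim.} With positive probability, both of the following hold.
\begin{itemize}
\item[(a)] For every $s\le Q/2$, the lists of any $s$ subfiles together contain at least $s$ different columns.
\item[(b)] At least $Q/2$ rows $u$ satisfy $|Z(u)|\le MF$.
\end{itemize}

\textit{Proof of Claim.} If (a) fails, then the lists of some $s\le Q/2$ subfiles lie within a set of $s$ columns. This has probability at most
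$$\sum_{1\le s\le Q/2}(NF)^sQ^s(s/Q)^{ms}\le\sum_{s\ge1}\big(NFQ\,2^{-m}\big)^s\le\frac13.$$
A random column contains at most $\eta Q$ stars on average, so
$$\E\sum_u|Z(u)|\le NF\cdot m\eta Q\le QMF/4.$$
If (b) fails, the sum exceeds $QMF/2$. By Markov's inequality, this has probability at most $1/2$. The claim follows.

\medskip

Fix lists satisfying (a) and (b). The scheme is as follows.
\begin{enumerate}
\item Distribute the users among the rows given by (b), with at most $\lceil2K/Q\rceil$ users in each row.
\item In the placement phase, every user in row $u$ stores $Z(u)$ and fills the rest of its cache arbitrarily.
\item In the delivery phase, let $D_u$ be the set of subfiles outside $Z(u)$ that belong to files requested by users in row $u$. By \eqref{conditions}, $|D_u|\le Q/2$. By (a) and Hall's theorem, there is an injective map $\phi_u$ taking each $w\in D_u$ to a column in its list. Since $w\notin Z(u)$, the cell $(u,\phi_u(w))$ holds a colour.
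\item For each colour $c$, the server sends
$$Y_c=\sum_{\substack{(u,w):\ w\in D_u,\\ (u,\phi_u(w))\text{ has colour }c}}w.$$
\end{enumerate}
There are at most $S$ transmissions. Suppose that a user in row $u$ misses a subfile $w$ of its requested file. Then $w\in D_u$. Let $c$ be the colour of $(u,\phi_u(w))$, and let $(u',w')$ be any other pair contributing to $Y_c$. Since $\phi_u$ is injective, the cells $(u,\phi_u(w))$ and $(u',\phi_{u'}(w'))$ are distinct. By Definition \ref{array}(ii), the cell $(u,\phi_{u'}(w'))$ holds a star. As $\phi_{u'}(w')$ is in the list of $w'$, we get $w'\in Z(u)$. So $w$ is the only term of $Y_c$ that the user misses, and the scheme is one-shot.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put
$$C=\lceil18^{2/\epsilon}\rceil,\qquad\delta=\frac{1}{3C^4\log C}.$$
Let $Q=C^n$ be the least power of $C$ with $Q\ge4\sqrt{KF}$. Then $Q\le4C\sqrt{KF}\le4CK$. Take the array of Lemma \ref{amslemma}. We check the two conditions \eqref{conditions} for $K$ large in terms of $\epsilon$.

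Since $KF\le Q^2/16$ and $F\le\sqrt{KF}\le Q/4$, we have
$$\lceil2K/Q\rceil F\le2KF/Q+F\le Q/8+Q/4\le Q/2.$$
Next, $\eta=2Q^{-6\delta}\le2K^{-3\delta}$, and $m\le K^\delta+\log_2(16CK^2)+1\le2K^\delta$. Hence
$$4m\eta\le16K^{-2\delta}\le K^{-\delta}\le M/N.$$
So Lemma \ref{transform} applies. As $18^n\le Q^{\epsilon/2}$, the resulting scheme has
$$R\le\frac{18^nQ}{F}\le(4CK)^{\epsilon/2}\cdot4C\sqrt{K/F}\le K^\epsilon\sqrt{K/F}.$$
This proves the theorem.
\end{proof}

\begin{rmk}\label{hugeN}
Theorem \ref{upper} fails for exponentially large libraries. In any scheme, the mean of $K-t_w$ is $\sigma K$, so at least a fraction $\sigma/2$ of the subfiles are missed by at least $\sigma K/2$ users. At least $\sigma N/2$ files contain such a subfile. Choose one from each of these files. If $N\ge K2^K$, then at least $\sigma K/2$ of the chosen subfiles are missed by exactly the same users. Lemma \ref{observation} then gives $R\ge\sigma K/(2F)$, which is half the symmetric bound \eqref{symbound}.
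\end{rmk}

\begin{rmk}
Our results also cover $N<K$. Sending the whole library is a one-shot delivery of rate $N$. So Theorems \ref{lower}(i) and \ref{upper} show that the least one-shot rate is $K^{o(1)}\min\{N,\sqrt{K/F}\}$ whenever $\mu\in(0,1)$ is fixed, $F\le K$ and $N\le\exp(K^{o(1)})$.
\end{rmk}

\section{Conclusion}\label{sec_concl}
We have measured the cost of symmetry in uncoded caching when there are fewer subfiles per file than users. For a fixed cache rate and $K\le N\le\exp(K^{o(1)})$, the best one-shot rate is $K/F$ with symmetry and $\sqrt{K/F}$ without it, up to factors $K^{o(1)}$. When $F=K^{o(1)}$, no linear delivery improves the exponent. The following questions remain open.

\begin{question}
Let $N=K$ and $F=K^{\beta+o(1)}$ with $0<\beta<1$, and fix the cache rate. For general linear delivery, our results place the exponent of the least rate between $\max\{0,1/2-\beta\}$ and $(1-\beta)/2$. What is its value?
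\end{question}

\begin{question}
Let $F=1$ and $\log N=K^{\theta+o(1)}$ with $0<\theta<1$. How does the exponent of the least rate depend on $\theta$? By our results, it tends to $1/2$ as $\theta\to0$.
\end{question}

\section*{Appendix: A symmetric scheme}
The lower bound in Corollary \ref{law}(i) is Lemma \ref{observation}. The upper bound is essentially the scheme of \cite{std} with grouped users. We give the details because symmetry requires exact regularity. Fix $\mu\in(0,1)$ and $\epsilon>0$. Let $K$ be large, let $F\le K$, and suppose that $\mu K$ and $\mu F$ are integers. We construct a symmetric one-shot scheme with $R\le K^{1+\epsilon}/F$.

A symmetric placement is described by a set $\Gamma\subseteq[K]\times[F]$ with $\sigma F$ elements in each row and $\sigma K$ in each column. User $a$ misses $W_{i,j}$ exactly when $(a,j)\in\Gamma$.

Suppose that $\Gamma_0\subseteq[K]\times[F]$ omits at most a fraction $\mu/2$ of each row and each column. We claim that $\Gamma_0$ contains such a set $\Gamma$. By the integral max-flow min-cut theorem, it suffices to check that
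$$|\Gamma_0\cap(A\times B)|\ge\sigma(x+y-1)KF$$
for all $A\subseteq[K]$ and $B\subseteq[F]$, where $|A|=xK$ and $|B|=yF$. We may assume $x+y>1$, so that $\min\{x,y\}\le2xy$. Then
$$\frac{|\Gamma_0\cap(A\times B)|}{KF}\ge xy-\frac\mu2\min\{x,y\}\ge\sigma xy\ge\sigma(x+y-1),$$
as required.

If $F\le K^\epsilon$, take any $\Gamma$ and send the requested files uncoded, which gives $R\le K$. Otherwise proceed as follows.
\begin{enumerate}
\item Put $C=\lceil18^{2/\epsilon}\rceil$, let $Q=C^n$ be the largest power of $C$ not exceeding $F$, and take the array of Lemma \ref{amslemma}. At least $Q/2$ rows and at least $Q/2$ columns contain at most $2\eta Q$ stars.
\item Distribute the users among these rows, at most $3K/Q$ to each. Distribute the positions $j\in[F]$ among these columns, at most $3F/Q$ to each. Number the users within each row and the positions within each column.
\item Let $\Gamma_0$ be the set of pairs $(a,j)$ whose cell holds a colour. It omits at most a fraction $6\eta$ of each row and column of $[K]\times[F]$, and $6\eta\le\mu/2$ for large $K$. Use a placement $\Gamma\subseteq\Gamma_0$.
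\item For each colour $c$ and all numbers $r,s$, send the sum of $W_{d_a,j}$ over the pairs $(a,j)\in\Gamma$ such that $a$ has number $r$, $j$ has number $s$, and their cell has colour $c$.
\end{enumerate}
The pairs in one transmission occupy distinct cells of the same colour, so the scheme is one-shot by Definition \ref{array}(ii). For large $K$, its rate satisfies
$$R\le\frac{18^nQ}{F}\cdot\frac{9KF}{Q^2}\le9CK^{\epsilon/2}\cdot\frac KF\le\frac{K^{1+\epsilon}}{F}.$$

\end{document}
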